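# The price of a feature: Optimal additive budgets for statistical anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator who sees only the histogram of each feature must decide which features can be released together. The simplest policy is a budget: give every feature a price, and keep the total below a limit. Pricing by Shannon entropy is customary, but it does not control the fraction of users who lose $k$-anonymity. We show that among all price lists that do control this fraction, one is the cheapest for every feature at once. It is a capped version of the entropy.

We also determine what is lost by using a budget at all. If the histograms have $D$ degrees of freedom, the worst-case loss in the anonymity level is a factor of $(1+o(1))D/\ln D$. Tuning the prices to the database size and the anonymity level saves at most a constant factor.

The main tool is a theorem about couplings. Any distributions with $D$ degrees of freedom and total entropy $H$ have a coupling whose atoms are all at most $(1+o(1))(D/\ln D)e^{-H}$, and the leading constant is optimal.

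## 1. Counting identifying bits (Background)

A user is $k$-anonymous if at least $k$ rows of a database equal theirs (Sweeney, 2002). Features that are harmless separately can destroy this property together. Studies of browser fingerprinting measure the contribution of a feature by its Shannon entropy (Eckersley, 2010), and it has been proposed that browsers limit the total that a website can collect (Lassey, 2019). Other measures of reidentification risk are studied by Carey et al. (2023).

### 1.1 What is known about exposure

Bravo-Hermsdorff et al. (2022) introduced the *exposure* $Q(t)$, the fraction of users whose row has frequency below $t$. Their curator receives shuffled entries, and so learns only the histogram of each column. They prove two composition rules for a set $J$ of columns, one of which is

$$Q_J\Big(c\prod_{j\in J}t_j\Big)\le\sum_{j\in J}Q_j(t_j)+c .$$

They also point out that low entropy does not imply large anonymity sets, and prove $Q(t)\le H/\ln(1/t)$. Since entropy is subadditive, this gives a valid budget: to keep the exposure below $q$, charge each feature $1/q$ times its entropy. At $q=1\%$, a fair coin then costs 100 bits.

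### 1.2 What is known about entropy and couplings

The use of subadditivity to bound the number of features needed to distinguish *all* users is classical in the theory of separating systems (Katona, 1966). Our soundness proof applies that idea to the exposed users only.

The converse requires a coupling of given marginals in which every atom is small. For $d$ identical marginals on a fixed alphabet, the method of types gives one, up to a factor polynomial in $d$ (Csiszár & Körner, 2011). Maximum-entropy estimates for related counting problems are known under regularity assumptions (Barvinok & Hartigan, 2010). The opposite problem, finding the most concentrated coupling, has been studied extensively (Cicalese et al., 2019; Li, 2021; Compton, 2025). We know of no earlier sharp bound on the flattest coupling of arbitrary marginals.

## 2. Why ask for a budget (Motivation)

Under a budget, the curator publishes one number per feature. A browser can then approve any set of queries by keeping a running total, and an analyst who assigns a value to each feature faces an ordinary knapsack problem. Neither needs to see the histograms. This raises the question:

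> *What are the lowest prices that keep the exposure below $q$, and how much is lost by insisting that prices add?*

## 3. The answer at a glance (What is new)

1. *The prices.* The capped entropy is a sound price list, and every sound price list is at least as expensive on every feature (Theorems 3 and 4).
2. *The guarantee.* If this budget rejects some histograms, then a database with exactly those histograms exposes about a fraction $q$ of its users, at an anonymity level $(1+o(1))D/\ln D$ times larger (Theorems 6 and 7).
3. *The limit.* This factor is attained, including its constant (Theorem 8). Its order is unavoidable even for prices chosen with knowledge of all parameters (Theorem 9).

The same prices are optimal for the statistical exposure (Theorem 10). Most of the work is in Theorem 6, the statement about couplings.

## 4. Setting and notation

A database has $n$ rows. Column $j$ has set of values $V_j$ and empirical distribution $\mathbf p_j$, which we call its histogram. The *degrees of freedom* of a set $J$ of columns, or of any family of distributions with supports $V_j$, are

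$$D=\sum_{j\in J}(|V_j|-1).$$

For an integer $k\ge2$, a user is *exposed at level $k$* if fewer than $k$ users, including themselves, have their values on $J$. The exposed fraction is $Q_J(k/n)$.

Fix a tolerance $q\in(0,1)$. A family of histograms is *safe at level $k$* if every database with those histograms has fewer than $qn$ exposed users. Exposing $qn$ users takes at least $qn/(k-1)$ distinct rows, so we set the *budget* to

$$B=\ln\frac{qn}{k-1}.$$

Entropies are in nats, and $h$ is the binary entropy function. We write $x_\pm=\max(\pm x,0)$ and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$.

**Definition 1 (Sound price list).** A *price list* assigns a number $c(\mathbf p)\ge0$ to each histogram. It is *sound* if, for all $n$ and $k$, every family with $\sum_{j\in J}c(\mathbf p_j)<B$ is safe at level $k$.

## 5. Fixed databases

### 5.1 Capped entropy (the right price)

**Definition 2 (Capped entropy).** The *capped entropy* of $\mathbf p$ is

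$$H^q(\mathbf p)=\max\{H(r): r\text{ is a distribution with }r(v)\le \mathbf p(v)/q\text{ for all }v\}.$$

This is the largest entropy that the feature can have within a subpopulation of mass $q$. It can be read from the feature's exposure curve $Q$. If $\tau$ solves $\sum_v\min(\mathbf p(v),\tau)=q$, then

$$H^q(\mathbf p)=\ln\frac q\tau+\frac1q\int_0^\tau\frac{Q(t)}t\,dt. \tag{1}$$

At $q=\tau=1$, this becomes the integral formula for entropy of Bravo-Hermsdorff et al. We always have $H\le H^q\le H/q$. A fair coin costs one bit, and a binary feature of frequency $p\le q/2$ costs $h(p/q)$.

**Theorem 3 (Capped entropy is sound).** If $\sum_{j\in J}H^q(\mathbf p_j)<B$, then $Q_J(k/n)<q$.

**Theorem 4 (Nothing sound is cheaper).** Every sound price list satisfies $c(\mathbf p)\ge H^q(\mathbf p)$ for every histogram $\mathbf p$.

Thus no feature can be made cheaper by charging more for the others.

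### 5.2 Flat couplings (from prices back to databases)

Independent features maximize the joint entropy, but their joint distribution can have atoms exponentially larger than $e^{-H}$. We need to know how far a dependent coupling can flatten these atoms.

**Definition 5 (Flattening factor).** Let $G(D)$ be the least number such that any distributions $r_1,\dots,r_d$ with at most $D$ degrees of freedom have a coupling $\pi$ with

$$\max_v\pi(v)\le G(D)\exp\Big(-\sum_jH(r_j)\Big).$$

**Theorem 6 (The flattest coupling).** For every $D$, we have $G(D)\le e(D+1)$. As $D\to\infty$,

$$G(D)=(1+o(1))\frac D{\ln D}.$$

No coupling has all its atoms below $\exp(-\sum_jH(r_j))$. The largest min-entropy of a coupling therefore lies within $\ln D-\ln\ln D+o(1)$ of the sum of the Shannon entropies. The theorem makes no assumption on the marginals, and matches them exactly.

**Theorem 7 (Overspending exposes users).** Suppose that histograms of $n$ users satisfy

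$$\sum_{j\in J}H^q(\mathbf p_j)\ge B+\ln G(D).$$

Then some database with these histograms has at least $qn-2(D+1)(k-1)$ exposed users.

In particular, suppose the budget rejects a family at level $k$. Up to the rounding term, no method based on histograms can then certify that family at a level $k'$ with $k'-1\ge G(D)(k-1)$.

The rounding term is negligible when $Dk'\ll qn$. If the alphabets are so large that $Dk\ge qn$, the theorem says nothing, and the composition rule in Section 1.1 can do better than the budget.

### 5.3 The cost of adding (lower bounds)

**Theorem 8 (The margin is necessary).** For every large $D$, there are $n$, $k$ and $D$ binary histograms with

$$\sum_jH^q(\mathbf p_j)\ge B+\ln G(D)-o(1)$$

for which every database has fewer than $qn-2(D+1)(k-1)$ exposed users.

By Theorem 4, every sound price list overcharges this family by at least as much. Definition 1 uses the same prices for all $n$ and $k$, but the loss persists without that requirement.

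**Theorem 9 (Tuning saves only a constant factor).** Fix $k\ge2$. For infinitely many $D$, there is an $n$ with the following property. Take any nonnegative prices and any budget that, for this $n$, accept only families that are safe at level $k$. Then they reject some family of at most $D$ binary histograms that is safe at a level $k'$ with

$$k'-1\ge\frac{D}{16\log_2D}\,(k-1).$$

### 5.4 A worked example

Take $n=10^9$, $k=11$ and $q=1\%$, so that $B=\ln10^6$. Each feature indicates whether a certain font is installed, and each font has $10^5$ users.

| Method | Fonts released |
|---|---|
| Composition rules of Bravo-Hermsdorff et al. | at most 100 |
| Their entropy bound, with subadditivity | 180 |
| Capped entropy, at $h(0.01)$ per font | 246 |
| Shannon entropy, at $h(10^{-4})$ per font (unsound) | over 13,000 |

For the first line, at most one threshold $t_j$ can be $10^{-4}$ or smaller, and each other column adds at least $10^{-4}$ to the bound.

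No valid method can release 300 fonts. Split them into three groups of 100, and give each of the $10^6$ ways of choosing one font per group to ten users. This matches the histograms and exposes 1% of the users.

## 6. Statistical databases

Now let the $n$ rows be drawn independently from a distribution $\mathbf p$ with marginals $\mathbf p_j$. The *statistical exposure* $\mathcal Q_{\mathbf p}(n,k)$ of Bravo-Hermsdorff et al. is the expected fraction of exposed users. It obeys the same budget.

**Theorem 10 (Budget for the statistical exposure).**

(a) If $\sum_jH^q(\mathbf p_j)<B$, then $\mathcal Q_{\mathbf p}(n,k)<q$.

(b) Let $\varepsilon\in(0,1)$. If $\sum_jH^q(\mathbf p_j)\ge B+\ln(G(D)/\varepsilon)$, then some $\mathbf p$ with these marginals has

$$\mathcal Q_{\mathbf p}(n,k)\ge(1-\varepsilon)\Big(q-\frac{(D+1)(k-1)}n\Big).$$

(c) Every price list with property (a) is at least $H^q$.

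A curator who knows only upper confidence bounds on the $\mathbf p_j(v)$ can use them as the caps in Definition 2. This can only raise the prices, so the guarantee holds whenever the confidence bounds do.

## 7. Extensions

Bravo-Hermsdorff et al. suggest a hierarchical protocol in which the curator also learns about correlations. Suppose that the joint histograms $\mathbf p_I$ of some groups $I\subseteq J$ are known. Choose weights $w_I\ge0$ with $\sum_{I\ni j}w_I\ge1$ for every $j\in J$. Replacing subadditivity by Shearer's inequality in Appendix A shows that $\sum_Iw_IH^q(\mathbf p_I)<B$ implies $Q_J(k/n)<q$.

Disjoint groups can be treated as single columns, so Theorem 7 applies to them. We do not prove a converse for overlapping groups.

## 8. Coda

Identifying information can safely be added across features, provided that each feature is measured on the fraction $q$ of users among whom it varies most. The resulting prices are the lowest possible, and their worst-case overcharge is $\ln D-\ln\ln D+o(1)$ nats. The exact value of $G(D)$ at finite $D$ remains open.

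## Appendix A. Soundness (Equation 1, Theorems 3 and 10(a))

**The formula.** Let $r^*=\min(\mathbf p,\tau)/q$. For any distribution $r\le\mathbf p/q$, Gibbs' inequality gives

$$H(r)\le\sum_vr(v)\ln\frac1{r^*(v)}\le\ln\frac q\tau+\frac1q\sum_{v:\,\mathbf p(v)<\tau}\mathbf p(v)\ln\frac\tau{\mathbf p(v)},$$

with equality at $r=r^*$. The last sum equals $\int_0^\tau Q(t)\,dt/t$, which proves (1).

We have $H\le H^q$ because $r=\mathbf p$ is feasible. We have $qH^q\le H$ by concavity, because $\mathbf p$ is a mixture that gives weight $q$ to $r^*$.

**Soundness.** In either setting, let $x(v)$ be the expected number of exposed users with row $v$, divided by $n$. Then $x(v)\le(k-1)/n$, and the $j$th marginal of $x$ is at most $\mathbf p_j$.

Suppose that $\sum_vx(v)\ge q$, and let $X$ have distribution proportional to $x$. Every atom of $X$ is at most $e^{-B}$, and the law of $X_j$ is at most $\mathbf p_j/q$. Hence

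$$B\le H(X)\le\sum_jH(X_j)\le\sum_jH^q(\mathbf p_j). \qquad\square$$

## Appendix B. Flat couplings: the explicit bound (Theorem 6)

For a product distribution $\mu$ and $X\sim\mu$, call $T=-\ln\mu(X)-H(\mu)$ the *centered surprisal*. For $y>0$, put

$$\psi_y(t)=(y-t)_+e^t.$$

Since $\mu(v)e^{T(v)}=e^{-H(\mu)}$ on the support of $\mu$,

$$\mathbb E\,\psi_y(T)=e^{-H(\mu)}\sum_{v\in\operatorname{supp}\mu}(y-T(v))_+. \tag{2}$$

We use three lemmas.

**Lemma 11 (Duality).** Let $\Gamma\ge1$. Suppose that $\mathbb E\,\psi_y(T)\ge y/\Gamma$ for all $y>0$ and all product distributions with at most $D$ degrees of freedom. Then $G(D)\le\Gamma$.

*Proof.* Let $r=\bigotimes_jr_j$ have support $V$ and entropy $H$. By linear programming duality, $\min_\pi\max_v\pi(v)$ is the maximum of $\mathbb E_rF$ over functions $F(v)=\sum_jf_j(v_j)$ with $\sum_{v\in V}F(v)_+\le1$. It therefore suffices to show, for each such additive $F$ with $\mathbb E_rF>0$, that

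$$\sum_{v\in V}F(v)_+\ge e^H\,\mathbb E_rF/\Gamma.$$

This is immediate if $r$ is uniform on $V$, or if $F$ has at least $e^H$ maximizers.

Otherwise, consider the product distributions $\mu\propto e^{\beta F}$ on $V$. As $\beta$ goes from $0$ to $\infty$, their entropy moves continuously from $\ln|V|$ to the logarithm of the number of maximizers. Choose $\beta>0$ with $H(\mu)=H$.

Since $\mu$ maximizes $H(\nu)+\beta\,\mathbb E_\nu F$ over all distributions $\nu$, we have $\mathbb E_\mu F\ge\mathbb E_rF$. Moreover, $\beta F=y-T$, where $T$ is the centered surprisal of $\mu$ and $y=\beta\,\mathbb E_\mu F>0$. By (2),

$$\beta\sum_vF(v)_+=e^H\,\mathbb E\,\psi_y(T)\ge e^Hy/\Gamma\ge\beta e^H\,\mathbb E_rF/\Gamma.\qquad\square$$

A *Bernoulli sum* is a finite sum $T=\sum_jx_j(\xi_j-\theta_j)$, where $x_j>0$ and the $\xi_j\sim\mathrm{Bernoulli}(\theta_j)$ are independent. Its *weight* is $W=\sum_j\theta_je^{x_j}$.

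The reduction to two-point laws below is a standard device (Hoeffding, 1955). What matters here is that it controls the weight.

**Lemma 12 (Two symbols per column).** Let $\mu$ be a product distribution with at most $D$ degrees of freedom. We can generate $X\sim\mu$ together with a random variable $\omega$ so that:

1. given $\omega$, the centered surprisal $T$ is a Bernoulli sum;
2. its weight satisfies $\mathbb E\,W\le D$;
3. if $\xi_j=1$, replacing $X_j$ by a most likely symbol lowers $T$ by at least $x_j$.

*Proof.* Write $S_j=-\ln\mu_j$ and $H_j=H(\mu_j)$. The distributions on $\operatorname{supp}\mu_j$ under which $S_j$ has mean $H_j$ form a polytope containing $\mu_j$. Each vertex is supported either on one symbol with $S_j=H_j$, or on two symbols $u,v$ with $S_j(u)<H_j<S_j(v)$.

Write $\mu_j$ as a mixture of vertices, choose a vertex independently for each $j$, and let $\omega$ record the choices. A one-symbol vertex contributes nothing to $T$, and we set $\xi_j=0$ for it. For a two-symbol vertex, put $\xi_j=\mathbf 1\{X_j=v\}$ and $x_j=S_j(v)-S_j(u)$. This gives properties 1 and 3.

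Since $e^{x_j}\le1/\mu_j(v)$, the contribution of column $j$ to $\mathbb E\,W$ is at most

$$\mathbb E\Big[\frac1{\mu_j(X_j)};\ S_j(X_j)>H_j\Big]=|\{v:S_j(v)>H_j\}|\le|\operatorname{supp}\mu_j|-1.\qquad\square$$

Conditioning on all variables but one gives the covariance identity of Stein's method (see Goldstein & Reinert, 1997). For a Bernoulli sum and any function $g$,

$$\mathbb E[Tg(T)]=\sum_j\theta_jx_j\,\mathbb E\big[g(T+x_j)-g(T);\ \xi_j=0\big]. \tag{3}$$

**Lemma 13 (Crossing a level).** For a Bernoulli sum of weight $W$ and any $y>0$,

$$\mathbb E[T;\,T>y-1]\le We^{1-y}\,\mathbb E\,\psi_y(T)\qquad\text{and}\qquad\mathbb E\,\psi_y(T)\ge\frac y{e(W+1)}.$$

*Proof.* Apply (3) to $g(t)=\mathbf 1\{t>y-1\}$, and put $z=y-1-T$. This gives

$$\mathbb E[T;\,T>y-1]\le\mathbb E\Big[\sum_{j:\,x_j>z}\theta_jx_j;\ z\ge0\Big].$$

For $x>z\ge0$, we have $xe^{-x}\le(1+z)e^{-z}=e^{1-y}\psi_y(T)$. This proves the first inequality.

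For the second, we claim that every real $t$ satisfies

$$y-t\le e\,\psi_y(t)-(y+1)\,t\,\mathbf 1\{t\le y-1\}.$$

If $t\le-1$, then $y-t\le(y+1)|t|$. If $-1<t\le0$ or $t>y-1$, then $y-t\le e\,\psi_y(t)$ and the remaining term is nonnegative. If $0<t\le y-1$, then $y+1\le(y-t)(t+2)$ and $t(t+2)\le e^{1+t}-1$, which together give the claim.

Now take expectations. Since $\mathbb ET=0$ and $(y+1)e^{1-y}\le e$,

$$y\le e\,\mathbb E\,\psi_y(T)+(y+1)\,\mathbb E[T;\,T>y-1]\le e(1+W)\,\mathbb E\,\psi_y(T).\qquad\square$$

**Proof that $G(D)\le e(D+1)$.** Apply Lemma 13 given $\omega$. By Jensen's inequality and $\mathbb E\,W\le D$, we obtain $\mathbb E\,\psi_y(T)\ge y/(e(D+1))$. Lemma 11 finishes the proof. $\square$

## Appendix C. Flat couplings: the sharp constant (Theorem 6)

Write $\ell=\ln D$. If $\mathbb E\,\psi_y(T)$ is very small, then $T/\ell$ nearly avoids the interval $(-1,0)$. The next lemma shows that this forces the fluctuations of $T$ to come from jumps of size about $\ell$, and that such jumps occur often enough.

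**Lemma 14 (Near-extremal sums).** Fix $C\ge1$ and $\eta\in(0,1/2)$. The following holds for all sufficiently large $D$. If a Bernoulli sum $T$ and a number $y>0$ satisfy

$$W\le CD\qquad\text{and}\qquad\mathbb E\,\psi_y(T)\le Cy\ell/D, \tag{4}$$

then the number of large jumps, $K=\sum_{j:\,x_j\ge(1-\eta)\ell}\xi_j$, satisfies

$$\mathbb E[K;\ y-\eta\le T\le\eta\ell]\ge1/e-\eta.$$

*Proof.* Suppose there is a sequence of counterexamples with $D\to\infty$. We pass to subsequences freely.

**Step 1: an almost empty interval.** Fix $\delta\in(0,1)$. The function $\psi_y$ is log-concave on $(-\infty,y)$. It is at least $yD^{\delta-1}$ at $-(1-\delta)\ell$, and at least $\eta y$ at $y-\eta$. By (4),

$$\Pr[-(1-\delta)\ell\le T\le y-\eta]\to0. \tag{5}$$

**Step 2: a limit law.** Lemma 13, (4) and $ye^{1-y}\le1$ give $\mathbb E[T;\,T>y-1]\le C^2\ell$. If $y\le1$, this expectation differs from $\mathbb ET_+$ by at most $1$. If $y>1$, the difference is $o(1)$ by (4), because $\psi_y(t)\ge yt/2$ on $[0,y-1]$. (Use $e^t\ge t$ when $t\le y/2$, and $e^t\ge t^2$ otherwise.) Hence $\mathbb E|T|=O(\ell)$.

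Put $a_j=\min(x_j/\ell,1)$ and $Y=\sum_ja_j(\xi_j-\theta_j)$. We have

$$\sum_j\theta_j(x_j-\ell)_+\le We^{-\ell}\le C. \tag{6}$$

Thus $\mathbb E|T/\ell-Y|\to0$, and $\mathbb E|Y|=O(1)$.

Let $\sigma^2=\operatorname{Var}Y$. Then $\mathbb EY^4\le3\sigma^4+\sigma^2$, and Hölder's inequality gives $\sigma^6\le(\mathbb E|Y|)^2\,\mathbb EY^4$. So $\sigma=O(1)$. Every sum of a subset of the terms of $Y$ therefore has bounded fourth moment, and its mean and variance pass to weak limits.

We may assume that $Y\Rightarrow Y_\infty$. This limit is centered and, by (5), has no mass in $(-1,0)$.

**Step 3: gaps are no longer than jumps.** Let $Z$ be a sum of some of the terms of $Y$, all with $a_j\le s$, and suppose $Z\Rightarrow Z_\infty$. Call an open interval a *gap* if $Z_\infty$ has mass on both sides of it and none inside. We claim that every gap has length at most $s$.

Otherwise, choose a closed interval $I$ of length greater than $s$ inside a gap. Let $g$ equal $0$ to the left of $I$, equal $1$ to the right, and be linear on $I$. If replacing $\xi_j$ by an independent copy $\xi_j'$ changes $g(Z)$, then the old or the new value of $Z$ lies in $I$. The Efron–Stein inequality and the symmetry between the two values give

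$$\operatorname{Var}g(Z)\le|I|^{-2}\,\mathbb E[U;\,Z\in I],\qquad U=\sum_ja_j^2(\xi_j-\xi_j')^2.$$

The terms of $U$ are independent and lie in $[0,1]$, and $\mathbb EU\le2\sigma^2$. Thus $\mathbb EU^2=O(1)$. Since $\Pr[Z\in I]\to0$, Cauchy–Schwarz shows that $\operatorname{Var}g(Z)\to0$. This contradicts $\operatorname{Var}g(Z_\infty)>0$.

**Step 4: small jumps vanish.** Fix $\delta\in(0,1)$. Split $Y=Y'+Y''$, where $Y'$ contains the terms with $a_j\le1-\delta$. We claim that $\operatorname{Var}Y'\to0$.

Otherwise, along a subsequence, the two parts have independent centered limits with $Y'_\infty$ nonconstant. By Step 3, the support of $Y'_\infty$ contains points $b<0\le b'$ with $b'-b<1$.

The support of $Y''_\infty+b$ lies in that of $Y_\infty$, so it avoids $(-1,0)$. The mean of $Y''_\infty+b$ is $b\in(-1,0)$, so it has mass on both sides of this interval. Its gaps have length at most $1$, and hence $-1$ is in its support. But then $-1-b+b'\in(-1,0)$ is in the support of $Y_\infty$, a contradiction.

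**Step 5: the mean number of large jumps is nearly an integer.** Let $\lambda=\mathbb EK$ and $\delta\le\eta$. The coefficient of $\xi_j$ in $Y-K$ has absolute value at most $a_j$, and at most $2\delta a_j$ when $a_j>1-\delta$. Therefore

$$\operatorname{Var}(Y-K)\le\operatorname{Var}Y'+4\delta^2\sigma^2.$$

Since $\delta$ is arbitrary, Step 4 gives

$$T/\ell-(K-\lambda)\to0\quad\text{in probability}. \tag{7}$$

The variable $Y_\infty$ is centered, avoids $(-1,0)$, and has gaps of length at most $1$. So $0$ is in its support. Since $K-\lambda\Rightarrow Y_\infty$, there are integers $L\ge0$, depending on $D$, with

$$\lambda-L\to0\qquad\text{and}\qquad\liminf\Pr[K=L]>0. \tag{8}$$

**Step 6: the case $L\ge1$.** By (5), (7) and (8),

$$\mathbb E[K;\ y-\eta\le T\le\eta\ell]\ge(1-o(1))\,L\Pr[K=L].$$

We use the following case of Hoeffding (1956, Theorem 5). If a sum of $m$ independent Bernoulli variables has integer mean $L$, then it equals $L$ with probability at least $\Pr[\mathrm{Bin}(m,L/m)=L]$. Adding trials of probability zero and letting $m\to\infty$ gives the lower bound $e^{-L}L^L/L!$.

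We can make the mean of $K$ exactly $L$ by adding one trial or lowering some probabilities. This changes its law by at most $|\lambda-L|$ in total variation. By (8),

$$L\Pr[K=L]\ge(1-o(1))\,e^{-L}L^{L+1}/L!.$$

The sequence $e^{-L}L^{L+1}/L!$ equals $1/e$ at $L=1$. It increases, since its successive ratios are $(1+1/L)^{L+1}/e>1$. So the conclusion of the lemma holds for large $D$, a contradiction.

**Step 7: the case $L=0$.** We show that (4) fails. Let $Z$ contain the terms of $Y$ with $a_j<1-\eta$. By Step 4, $\operatorname{Var}Z\to0$.

The event $K=0$ is independent of $Z$ and has probability $1-o(1)$. On this event, $T=\ell Z-\rho$ for a constant $\rho$, and (6) gives $0\le\rho\le\lambda\ell+C=o(\ell)$. Consequently,

$$\mathbb E\,\psi_y(T)\ge D^{-1+\eta/3-o(1)}\ \mathbb E\big[(y-\ell Z)_+;\ Z\ge-1+\eta/3\big]. \tag{9}$$

Let $g$ equal $1$ below $-1+\eta/3$, equal $0$ above $-1+2\eta/3$, and be linear in between. Let $Z_j$ be $Z$ without its $j$th term. Since $a_j<1-\eta$, changing $\xi_j$ can change $g(Z)$ only if $Z_j<-\eta/3$. By Markov's and Jensen's inequalities, this event has probability at most $(3/\eta)\,\mathbb E(Z_j)_-\le(3/\eta)\,\mathbb EZ_-$. Applying (3) to $Z$ yields

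$$\mathbb E[Z_-;\ Z<-1+\eta/3]\le-\mathbb E[Zg(Z)]\le\frac9{\eta^2}\operatorname{Var}(Z)\,\mathbb EZ_-.$$

Also $\Pr[Z<-1+\eta/3]\to0$. The restriction on $Z$ in (9) therefore removes only $o(y+\ell\,\mathbb EZ_-)$ from $\mathbb E(y-\ell Z)_+$, which is at least $\max(y,\ell\,\mathbb EZ_-)$. We conclude that $\mathbb E\,\psi_y(T)\ge yD^{-1+\eta/3-o(1)}$, contradicting (4). $\square$

**Proof that $G(D)\le(1+o(1))D/\ell$.** By Lemma 11, we must show that $\mathbb E\,\psi_y(T)\ge(1-o(1))\,y\ell/D$, uniformly over $y>0$ and product distributions $\mu$ with at most $D$ degrees of freedom. We may assume that $\mathbb E\,\psi_y(T)\le y\ell/D$.

Fix a most likely symbol in each column. If $v_j$ is not that symbol, let $v^j$ be the row obtained from $v$ by resetting coordinate $j$ to it. Each row arises from at most $D$ pairs $(v,j)$. By (2),

$$D\,\mathbb E\,\psi_y(T)\ge e^{-H(\mu)}\sum_{(v,j)}(y-T(v^j))_+=\mathbb E\Big[e^T\sum_j(y-T(X^j))_+\Big],$$

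where the last sum is over the coordinates that can be reset.

Generate $X$ as in Lemma 12. When $y-\eta\le T\le\eta\ell$, each coordinate counted by $K$ contributes at least $(1-2\eta)\ell$ to the last sum. By Markov's inequality, the conditional law given $\omega$ satisfies (4) with probability at least $1-2/C$. Lemma 14 now gives, for large $D$,

$$D\,\mathbb E\,\psi_y(T)\ge e^{y-\eta}(1-2\eta)\,\ell\,(1-2/C)(1/e-\eta).$$

Since $e^y\ge ey$, taking $C$ large and $\eta$ small proves the claim. $\square$

**Proof that $G(D)\ge(1-o(1))D/\ell$.** Take $D$ bits, each equal to $1$ with probability $\theta=(1-1/\ell)/D$. By the union bound, every coupling gives the all-zero row probability at least $1/\ell$. The total entropy is

$$Dh(\theta)=(1-1/\ell)\,\ell+1+o(1)=\ell+o(1).\qquad\square$$

## Appendix D. From couplings to databases (Theorems 7, 4 and 10(b, c))

**Proof of Theorem 7.** Let $r_j$ attain $H^q(\mathbf p_j)$. By Definition 5, these distributions have a coupling $\pi$ whose atoms are at most $(k-1)/(qn)$. So $qn\,\pi$ belongs to the polytope of arrays $x$ with $0\le x(v)\le k-1$ and marginals $qn\,r_j$.

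The marginal constraints have rank at most $D+1$. A vertex $x$ of this polytope thus has at most $D+1$ entries strictly between $0$ and $k-1$.

For each $v$ with $x(v)=k-1$, give the row $v$ to $k-1$ users. This places at least $qn-(D+1)(k-1)$ users. No value is used too often, because $qr_j\le\mathbf p_j$.

Fill the remaining rows by listing the unused entries of each column in sorted order. Consecutive rows of this list differ at most $D$ times, so the list contains at most $D+1$ distinct rows. At most $(D+1)(k-1)$ of the users placed earlier have one of these rows. All the others placed earlier are exposed. $\square$

**Proof of Theorem 4.** Suppose that $c(\mathbf p)<H^q(\mathbf p)$. Mixing the maximizer in Definition 2 with a small multiple of $\mathbf p$ shows that there are $q'\in(q,1)$ and $R>0$ with

$$c(\mathbf p)<R<H^{q'}(\mathbf p).$$

Fix $k$, and take $d$ columns with histogram $\mathbf p$. Let $n$ be the least multiple of a common denominator of $\mathbf p$ for which $B\ge dR$. Then $B=dR+O(1)$, and $c$ accepts the family.

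On the other hand, $D=O(d)$ and $\ln G(D)=O(\ln d)$. For large $d$, Theorem 7 therefore applies with tolerance $q'$. It gives a database with at least $q'n-O(d)\ge qn$ exposed users, since $n$ is exponential in $d$. So $c$ is not sound. $\square$

**Proof of Theorem 10(b, c).** Choose $r_j$ and $\pi$ as in the proof of Theorem 7. The hypothesis now gives $q\pi(v)\le\varepsilon(k-1)/n$. Let $\nu$ be the quantile coupling of the distributions $(\mathbf p_j-qr_j)/(1-q)$, which has at most $D+1$ atoms. Put $\mathbf p=q\pi+(1-q)\nu$.

The rows outside the support of $\nu$ have total probability at least $q-(D+1)(k-1)/n$. A user with such a row has at most $\varepsilon(k-1)$ other matching users in expectation. By Markov's inequality, that user is exposed with probability at least $1-\varepsilon$. This proves (b).

For (c), repeat the proof of Theorem 4 without the divisibility condition on $n$. Use (b) in place of Theorem 7, with $\varepsilon$ fixed so that $(1-\varepsilon)q'>q$. $\square$

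## Appendix E. The cost of adding (Theorems 8 and 9)

Both examples combine *rare* binary columns, whose number of ones is specified below, with *fair* columns, which have $\lfloor n/2\rfloor$ ones.

**Proof of Theorem 8.** Let $L=\lfloor\ln D\rfloor$. Take $L^2$ fair columns and $d=D-L^2$ rare columns, each rare column having $\lfloor(1-1/L)qn/d\rfloor$ ones. Set

$$k-1=\Big\lfloor\frac{(1-1/L)\,qn}{L\,2^{L^2}}\Big\rfloor.$$

Choose $n$ so large that the rounding changes the total price and the budget by $o(1)$. Then

$$\sum_jH^q(\mathbf p_j)=L^2\ln2+d\,h\Big(\frac{1-1/L}d\Big)+o(1)=L^2\ln2+\ln D+o(1),$$

while $B=L^2\ln2+\ln L+o(1)$. By Theorem 6, the difference is $\ln G(D)+o(1)$.

In any database with these histograms, at most $(1-1/L)qn$ users have a one in a rare column. The other users occupy at most $2^{L^2}$ distinct rows. The number of exposed users is therefore at most

$$(1-1/L)qn+2^{L^2}(k-1)\le(1-L^{-2})\,qn.$$

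Finally, $2(D+1)(k-1)<qn/L^2$ for large $D$. $\square$

**Proof of Theorem 9.** Let $s\ge8$ be a power of two, and put $m=2^s$ and $D=2m$. Choose $n$ so that $N:=\lceil qn\rceil$ equals $(k-1)m^4$, which is possible because $q<1$. Set

$$k'-1=\frac m{8s}\,(k-1)\ge\frac D{16\log_2D}\,(k-1).$$

A rare column has $N/m$ ones. Write $(i,j)$ for the family with $i$ rare and $j$ fair columns. We consider three families, each with at most $D$ columns.

* *The family $F_0=(m,\,3s)$ is unsafe at level $k$.* There are $m^4$ rows with exactly one rare one. Give each to $k-1$ users. This uses up all the rare ones, so these $N$ users remain exposed when the database is completed.
* *The family $F_1=(m-m/s,\,3s+2)$ is safe at level $k'$.* At most $(1-1/s)N$ users have a rare one. The rest occupy at most $4m^3$ rows, which hold at most $4m^3(k'-1)=N/(2s)$ exposed users.
* *The family $F_2=(3m/2,\,2s+2)$ is safe at level $k'$.* At most $3N/4$ users have two or more rare ones. The rest occupy at most $2m\cdot4m^2$ rows, which hold at most $N/s$ exposed users.

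Now observe that

$$\Big(1-\frac2s\Big)F_1+\frac2sF_2=\Big(m+\frac{2m}{s^2},\ 3s\Big).$$

Since prices are nonnegative, $F_0$ costs no more than a weighted average of the costs of $F_1$ and $F_2$. The budget must reject $F_0$, so it also rejects $F_1$ or $F_2$. $\square$
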